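# A short validity proof for the kernel test of treatment effect bias in subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study can be checked for bias by comparing it with a randomized trial. De Bartolomeis, Abad, Donhauser and Yang introduced a kernel test for this task that tolerates small biases and detects large ones within subgroups. Their main theorem states that the test is asymptotically valid when the tolerance functions are estimated. Its proof imports a limit theorem for cross U-statistics and then bounds nine remainder terms. We give a short, self-contained proof of the same theorem under the same assumptions. First, we condition on the estimated witness function, which reduces the nine remainder terms to one Euclidean distance. We then bound the conditional variance from below by integrating over one fixed set. The argument uses only textbook probability on the real line and the reproducing property of the kernel.

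## 1 Introduction

Treatment effects estimated from observational data may be distorted by confounding. When a randomized trial of the same treatment exists, it offers a reference against which such distortions can be measured. A useful comparison should ignore discrepancies too small to matter, and it should notice large ones even if they affect few patients.

De Bartolomeis et al. [2] meet both requirements by minimizing a studentized cross U-statistic over a class of admissible biases. Their main result [2, Theorem 3.1] shows that the statistic at the true bias is asymptotically standard normal. The level of their test, and hence their lower confidence bound on the bias, rests on this result.

The existing proof has two layers. The first treats the oracle statistic, in which the tolerance functions are known. It invokes Theorem 4.2 of Kim and Ramdas [5], together with a lower bound on the variance extracted from the proof of that theorem. The second layer compares the estimated statistic with the oracle one, through three remainder terms for the numerator and six for the variance.

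We show that both layers can be replaced by one elementary argument. We make two contributions.

- We remove the comparison with the oracle statistic. The second half of the sample only supplies a weight function, and under the null any bounded weight gives centered summands. We therefore keep the estimated weight as it is. The error in the first half is then handled by one Lipschitz bound, which covers the numerator and the denominator together.
- We prove directly that the conditional variance does not degenerate. A nonzero integrable function of two variables has a nonzero integral over some rectangle. Integrating over one side of that rectangle bounds the conditional standard deviation from below by a scalar i.i.d. sum, up to a negligible error.

The resulting proof needs no U-statistic theory, spectral decomposition, Berry–Esseen inequality or Hilbert-space central limit theorem.

## 2 Problem setting

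We work in the setting of [2]. The trial data $D_{\mathrm{rct}}=(Z_1,\dots,Z_{2n})$ consist of $n_{\mathrm{rct}}=2n$ independent copies of $Z=(X,Y,T)$, whose law we call $P$. Here $X\in\mathbb R^d$ holds the covariates, $Y$ is a bounded outcome, and the treatment $T\in\{0,1\}$ is assigned with known probability $\pi\in(0,1)$. The observational data $D_{\mathrm{os}}$ have size $n_{\mathrm{os}}$ and are independent of $D_{\mathrm{rct}}$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over all the data.

**Tolerance functions and subgroups.** Two bounded functions $\tau_-\le\tau_+$ delimit the treatment effects regarded as compatible with the observational study. Their estimates $\hat\tau_\pm$ are computed from $D_{\mathrm{os}}$ alone and need not be bounded. Subgroups are described by the subvector $X^{\mathcal J}$, for a chosen $\mathcal J\subseteq\{1,\dots,d\}$. All functions are assumed measurable.

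### 2.1 Null hypothesis

Let $\mathcal G$ be a class of functions $g:\mathbb R^{|\mathcal J|}\to[0,1]$. Each $g$ selects a treatment effect between the tolerance functions and defines the signal

$$
\psi_g(Z):=Y\left(\frac T\pi-\frac{1-T}{1-\pi}\right)-g(X^{\mathcal J})\,\tau_+(X)-\bigl(1-g(X^{\mathcal J})\bigr)\,\tau_-(X).
$$

This signal is bounded. The estimated signal $\hat\psi_g$ is obtained by substituting $\hat\tau_\pm$ for $\tau_\pm$. The hypothesis to be tested is

$$
H_0^{\mathcal G}:\quad \mathbb E\left[\psi_{g^\star}(Z)\mid X^{\mathcal J}\right]=0\ \text{ almost surely, for some } g^\star\in\mathcal G. \tag{1}
$$

For an internally valid trial, (1) implies that the treatment effect in each subgroup lies in the tolerated range. Our proof uses only the moment condition itself.

## 3 Methodology

We first recall the test of [2]. Next, we express its statistic as an ordinary $t$-statistic with a random weight. We then state the validity theorem.

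### 3.1 Test statistic

Let $k$ be a bounded reproducing kernel on the space of values of $X^{\mathcal J}$, with reproducing kernel Hilbert space $\mathcal F$. To lighten notation, we view $k$ and the elements of $\mathcal F$ as functions of $z=(x,y,t)$ that depend only on $x^{\mathcal J}$. For $i\le n$, set

$$
h_i(g):=\frac1n\sum_{j=n+1}^{2n}\hat\psi_g(Z_i)\,k(Z_i,Z_j)\,\hat\psi_g(Z_j).
$$

The cross U-statistic, its variance estimate and its studentized form are

$$
\hat{\mathbb H}^2_g:=\frac1n\sum_{i=1}^n h_i(g),\qquad
\hat\sigma_g^2:=\frac1n\sum_{i=1}^n h_i(g)^2-\bigl(\hat{\mathbb H}^2_g\bigr)^2,\qquad
S_g:=\frac{\sqrt n\,\hat{\mathbb H}^2_g}{\hat\sigma_g}.
$$

Any convention may be used for $S_g$ when $\hat\sigma_g=0$. With $z_{1-\alpha}$ the $(1-\alpha)$-quantile of $|\mathcal N(0,1)|$, the test is

$$
\hat\phi(\alpha):=\mathbb I\Bigl\{\inf_{g\in\mathcal G}|S_g|\ge z_{1-\alpha}\Bigr\}. \tag{2}
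$$

### 3.2 Test statistic using the witness function

Fix $g^\star$ as in (1), and abbreviate $\psi:=\psi_{g^\star}$ and $\hat\psi:=\hat\psi_{g^\star}$. For a vector $a\in\mathbb R^n$ with average $\bar a$, define

$$
m(a):=\frac1{\sqrt n}\sum_{i=1}^n a_i,\qquad s(a):=\frac1{\sqrt n}\,\|a-\bar a\mathbf 1\|_2 .
$$

The map $m$ is the inner product with a unit vector, and $a\mapsto a-\bar a\mathbf 1$ is an orthogonal projection. Hence, for all $a,b\in\mathbb R^n$,

$$
|m(a)-m(b)|\le\|a-b\|_2,\qquad |s(a)-s(b)|\le\|a-b\|_2 . \tag{3}
$$

The second half of the trial enters the statistic only through the *estimated witness function*

$$
w:=\frac1{\sqrt n}\sum_{j=n+1}^{2n}\hat\psi(Z_j)\,k(\cdot,Z_j)\in\mathcal F .
$$

Indeed, $h_i(g^\star)=\hat\psi(Z_i)w(Z_i)/\sqrt n$. Since the ratio $m/s$ is unchanged by positive rescaling,

$$
S_{g^\star}=\frac{m(\hat a)}{s(\hat a)}\quad\text{for any positive multiple $\hat a$ of }\bigl(\hat\psi(Z_i)\,w(Z_i)\bigr)_{i\le n}. \tag{4}
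$$

**Why not compare with the oracle statistic?** Replacing $\hat\psi$ by $\psi$ inside $w$ perturbs all $n$ summands at once. One must then show that these perturbations cancel in the numerator, and track their products in the variance. This work is unnecessary, because the variables $\psi(Z_i)w(Z_i)$ are already i.i.d. and centered given $w$. It is enough to know that $w$ is neither too large nor too small.

### 3.3 Theoretical guarantees

The following is Theorem 3.1 of [2]. As in that paper, the distributions, the kernel and the tolerance functions stay fixed as the sample sizes grow.

**Theorem 3.1 (Validity of the test).** *Let $g^\star\in\mathcal G$ satisfy (1), and let $n_{\mathrm{rct}},n_{\mathrm{os}}\to\infty$. Assume that*

*(i) $\mathbb E\bigl[\psi_{g^\star}^2(Z)\,k^2(Z,\tilde Z)\,\psi_{g^\star}^2(\tilde Z)\bigr]>0$, where $\tilde Z$ is an independent copy of $Z$;*

*(ii) $\|\hat\tau_\pm-\tau_\pm\|_{L^2(P)}=O_{\mathbb P}\bigl(n_{\mathrm{os}}^{-1/2}\bigr)$ and $n_{\mathrm{rct}}/n_{\mathrm{os}}\to0$.*

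*Then $S_{g^\star}$ converges in distribution to $\mathcal N(0,1)$. Consequently, $\limsup\mathbb P\bigl(\hat\phi(\alpha)=1\bigr)\le\alpha$ for every $\alpha\in(0,1)$.*

The full proof is in Appendix A.1.

**Discussion of assumptions.** Each assumption is used once. Assumption (i) provides the rectangle in the variance bound. Assumption (ii) makes the squared estimation error, summed over the trial, vanish in probability. The kernel is taken to be universal in [2], but this plays no role in validity.

The condition $n_{\mathrm{rct}}/n_{\mathrm{os}}\to0$ cannot simply be dropped. Take $\mathcal J=\emptyset$, $k\equiv1$, $\tau_+=\tau_-$, $n_{\mathrm{os}}=n_{\mathrm{rct}}$ and $\hat\tau_\pm=\tau_\pm-c/\sqrt n$ with $c\ne0$, and suppose that (1) and (i) hold. Then $S_g$ does not depend on $g$. The witness $w$ is a constant function, which by the central limit theorem is nonzero with probability tending to one. On that event, (4) gives $|S_g|=|m(b)+c|/s(b)$ with $b_i=\psi(Z_i)$. The limit law is $|\mathcal N(c/\|\psi\|_{L^2(P)},1)|$, so the test exceeds its level.

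## 4 Related work

Kernel tests of conditional moment restrictions were developed by Muandet et al. [9] and applied to the comparison of trials with observational studies by Hussain et al. [4]. The test (2), Theorem 3.1, and the step of bounding the infimum by its value at $g^\star$ are due to De Bartolomeis et al. [2]. Below we discuss the proof techniques closest to ours.

**Cross U-statistics with a known signal.** Kim and Ramdas [5] introduced the cross U-statistic, and Shekhar et al. [11] extended it to two samples. We take from [5] the view of the statistic as a $t$-statistic conditional on one half of the data, and the plan of showing that its conditional variance is not too small. Their analysis uses the Berry–Esseen bound for Student's statistic [1] and the eigenexpansion of the kernel, and it allows the kernel and the distribution to vary with $n$. Our rectangle argument is an elementary substitute for retaining the leading term of that expansion. It applies directly to the estimated witness.

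**Cross U-statistics with an estimated signal.** Martinez-Taboada et al. [8] prove asymptotic normality of a doubly robust cross statistic by combining the approach of [5] with limit theory in Hilbert spaces. More recently, Leman et al. [7] treat learned kernels by comparing the numerator and the standard deviation of the fitted statistic with those of a centered version. In contrast, we never compare two cross U-statistics: the two vectors that we compare share the same estimated witness.

**Tests with a learned weight.** Conditioning on a weight learned from separate data is an established device; see, e.g., Kübler et al. [6]. Scheidegger et al. [10] prove a central limit theorem that is uniform over bounded weights whose variance is bounded below, and the first part of our proof is a simple instance of this principle. To deal with degenerate weights, they put a floor on the variance estimate. Zenati et al. [12] also condition on an estimated witness; they clip the standard deviation and assume that the clipping is negligible. The statistic in (2) has no such safeguard, so non-degeneracy must be derived from Assumption (i).

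## 5 Limitations and future work

Like the original theorem, our result is pointwise in the distribution and the kernel. The rectangle depends on both, so the argument does not recover the dimension-agnostic guarantees of [5]. A quantitative choice of the rectangle might extend it to bandwidths that vary with $n$. We also do not revisit the separate power result in [2, Theorem A.1].

# Appendices

## A Methodology

Multiplying $Y,\tau_\pm,\hat\tau_\pm$ by one positive constant, and $k$ by another, changes neither the statistic nor the assumptions. We may therefore assume that $|\psi|\le1$ and $|k|\le1$. The reproducing property then gives $\|k(\cdot,z)\|_{\mathcal F}\le1$ and $|f(z)|\le\|f\|_{\mathcal F}$ for all $f\in\mathcal F$.

### A.1 Proof of Theorem 3.1

Define the total estimation error $R\ge0$ and the conditional standard deviation $\sigma\ge0$ by

$$
R^2:=\sum_{i=1}^{2n}\bigl(\hat\psi(Z_i)-\psi(Z_i)\bigr)^2,\qquad \sigma^2:=\int\psi^2w^2\,dP .
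$$

We first deduce the theorem from the three bounds

$$
R=o_{\mathbb P}(1),\qquad \|w\|_{\mathcal F}=O_{\mathbb P}(1),\qquad 1/\sigma=O_{\mathbb P}(1), \tag{5}
$$

which are proved afterwards. The last one means that $\limsup\mathbb P(\sigma\le\epsilon)\to0$ as $\epsilon\downarrow0$.

Let $\mathcal D:=(D_{\mathrm{os}},Z_{n+1},\dots,Z_{2n})$. It determines $w$ and $\sigma$, and it is independent of $Z_1,\dots,Z_n$. The event $\{\sigma>0\}$ depends only on $\mathcal D$ and has probability tending to one, so we may work on it. Set

$$
M:=\frac{\|w\|_{\mathcal F}}{\sigma}=O_{\mathbb P}(1),\qquad
a_i:=\frac{\psi(Z_i)\,w(Z_i)}{\sigma},\qquad
\hat a_i:=\frac{\hat\psi(Z_i)\,w(Z_i)}{\sigma}\qquad(i\le n).
$$

Given $\mathcal D$, the $a_i$ are i.i.d. They have mean zero by (1), because $w$ is a bounded function of $x^{\mathcal J}$. They have variance one and satisfy $|a_i|\le M$. In particular, $\mathbb E[|a_1|^3\mid\mathcal D]\le M$ and $\mathbb E[a_1^4\mid\mathcal D]\le M^2$.

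We now run the usual proof of the central limit theorem [3, Chapter 3] conditionally on $\mathcal D$. Recall that $|e^{\mathrm iu}-1-\mathrm iu+u^2/2|\le|u|^3/6$ for real $u$, and that $|x^n-y^n|\le n|x-y|$ on the closed unit disc. For fixed $t\in\mathbb R$ and $n\ge t^2$, these inequalities give

$$
\left|\mathbb E\bigl[e^{\mathrm it\,m(a)}\mid\mathcal D\bigr]-\Bigl(1-\frac{t^2}{2n}\Bigr)^n\right|\le\frac{|t|^3M}{6\sqrt n}.
$$

For fixed $\epsilon>0$, Chebyshev's inequality gives

$$
\mathbb P\left(\Bigl|\frac1n\sum_{i=1}^n a_i^2-1\Bigr|>\epsilon\;\middle|\;\mathcal D\right)\le\frac{M^2}{n\epsilon^2}.
$$

In both displays, the left side is at most $2$ and the right side is $o_{\mathbb P}(1)$. By bounded convergence, the expectations of the left sides tend to zero. Hence $m(a)\to\mathcal N(0,1)$ in distribution by Lévy's continuity theorem, and

$$
s(a)^2=\frac1n\sum_{i=1}^n a_i^2-\frac{m(a)^2}{n}\to1\quad\text{in probability}.
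$$

The estimation error in the first half of the sample is controlled by the single inequality

$$
\|\hat a-a\|_2\le MR=o_{\mathbb P}(1).
$$

By (3), (4) and Slutsky's lemma,

$$
S_{g^\star}=\frac{m(\hat a)}{s(\hat a)}=\frac{m(a)+o_{\mathbb P}(1)}{1+o_{\mathbb P}(1)}\to\mathcal N(0,1)\quad\text{in distribution}.
$$

Finally, $g^\star\in\mathcal G$, so the test can reject only if $|S_{g^\star}|\ge z_{1-\alpha}$. The probability of this event tends to $\alpha$.

#### Proof of the bounds in Equation (5)

**Step 1: controlling $R$.** Since $g^\star$ takes values in $[0,1]$, we have $(\hat\psi-\psi)^2\le(\hat\tau_+-\tau_+)^2+(\hat\tau_--\tau_-)^2$. Independence of the two datasets and Assumption (ii) give

$$
\mathbb E[R^2\mid D_{\mathrm{os}}]\le n_{\mathrm{rct}}\Bigl(\|\hat\tau_+-\tau_+\|_{L^2(P)}^2+\|\hat\tau_--\tau_-\|_{L^2(P)}^2\Bigr)=o_{\mathbb P}(1).
$$

By Markov's inequality, $\mathbb P(R>\epsilon\mid D_{\mathrm{os}})=o_{\mathbb P}(1)$ for each $\epsilon>0$. Bounded convergence then yields $\mathbb P(R>\epsilon)\to0$.

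**Step 2: controlling $\|w\|_{\mathcal F}$.** Define $w_0$ like $w$, with $\psi$ in place of $\hat\psi$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|w-w_0\|_{\mathcal F}\le\frac1{\sqrt n}\sum_{j=n+1}^{2n}\bigl|\hat\psi(Z_j)-\psi(Z_j)\bigr|\le R. \tag{6}
$$

Let $K(z,\tilde z):=\psi(z)\,k(z,\tilde z)\,\psi(\tilde z)$. The null hypothesis (1) implies that

$$
\int K(z,\tilde z)\,dP(\tilde z)=0\quad\text{for every } z. \tag{7}
$$

The off-diagonal terms in the next sum therefore vanish:

$$
\mathbb E\|w_0\|_{\mathcal F}^2=\frac1n\sum_{j,l=n+1}^{2n}\mathbb E\,K(Z_j,Z_l)=\mathbb E\,K(Z,Z)\le1 .
$$

Thus $\|w\|_{\mathcal F}\le\|w_0\|_{\mathcal F}+R=O_{\mathbb P}(1)$.

**Step 3: controlling $1/\sigma$.** There are measurable sets $A$ and $B$, not depending on $n$ or on the data, with

$$
\int_{A\times B}K\,d(P\otimes P)\ne0 .
$$

Otherwise, the finite measures with densities $K^+$ and $K^-$ would agree on all rectangles, and hence on the product $\sigma$-field. This would force $K=0$ almost everywhere, contradicting Assumption (i).

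Put $q(\tilde z):=\int_AK(z,\tilde z)\,dP(z)$. This function is bounded, and it has mean zero by (7) and Fubini's theorem. Its standard deviation $\gamma$ is positive, because $\int_Bq\,dP\neq0$. By Cauchy–Schwarz and (6),

$$
\sigma\;\ge\;\left|\int_A\psi\,w\,dP\right|\;\ge\;\left|\int_A\psi\,w_0\,dP\right|-R\;=\;\left|\frac1{\sqrt n}\sum_{j=n+1}^{2n}q(Z_j)\right|-R .
$$

By the classical central limit theorem and Step 1, the right side converges in distribution to $\gamma|N|$ with $N\sim\mathcal N(0,1)$. Hence, for every $\epsilon>0$,

$$
\limsup\mathbb P(\sigma\le\epsilon)\le\mathbb P(\gamma|N|\le\epsilon)\le\epsilon/\gamma .
$$

This establishes (5) and completes the proof. $\qquad\blacksquare$
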